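# Minimum Density of Lattice Codes for Gaussian and Spherical Sources and Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how dense a lattice must be in order to contain an optimal code. We treat two models with Gaussian noise and no side information, and measure density by the outer rate, the growth exponent of the Gaussian mass of the lattice. For the power-limited channel with signal-to-noise ratio at least one, no lattice improves on the random nested lattice codes of Sahebi and Pradhan. For constant-envelope inputs in $\mathbb R^d$, $d\ge3$, the outer rate of those codes tends to infinity as their rate approaches the capacity $C$. We show that lattices from class field towers achieve $C$ with outer rate at most $\frac d{d-2}C+O(1)$. For $d\ge10$, every lattice needs at least $\frac d{d-2}C-O(\log(2+C))$. The same bounds hold for the dual source coding problems.

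## I. Introduction

A nested lattice code uses only some of the points of its outer lattice. The unused points matter in multi-terminal problems, because sums of codewords fall on them [2], [3]. It is therefore useful to know how sparse the outer lattice can be.

Lattice codes achieving the capacity of the Gaussian channel were given in [4]–[6]. In [7] the density of a lattice is bounded from above when all its points must be decodable. In [6] it is shown that centered discrete Gaussian signalling fails at signal-to-noise ratios below one. Neither result gives a lower bound on the density when the code may be any subset of any shifted lattice. Class field towers were used in [8] to come within a constant gap of capacity. They also underlie the disproof of the unit distance conjecture [9], which places exponentially many lattice points on a product of circles.

Sahebi and Pradhan [1] showed that nested lattice codes with joint typicality decoding are optimal for general continuous sources and channels. Their proof quantizes an auxiliary variable $U$ and lets the step size vanish. The outer lattice then has about $e^{-nh(U|Y)}$ points per unit volume, which is infinite when $U$ is uniform on a sphere.

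In this paper we compare this density with the best possible one in two cases: 1) $U$ is Gaussian, with signal-to-noise ratio at least one, where we show that the density of [1] is exactly optimal; and 2) $U$ is uniform on a sphere in $\mathbb R^d$, $d\ge3$, where we show that a finite density suffices, and determine its leading term when $d\ge10$. The construction in the second case was suggested by [9], but it needs equidistribution of the lattice points as well as their abundance. The converse adapts an inequality of Bentkus and Götze [10] (see [11] for systems of forms) to arbitrary lattices of growing dimension.

Throughout, the channel input or source reconstruction is the lattice point itself. Some such restriction is needed, since an arbitrary symbol map can make $U$ uniform and remove the overhead [12, Sec. 6.2].

Section II gives the models and notation. Section III treats channel coding and Section IV treats source coding. Section V concludes, and three lemmas are proved in the Appendix.

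## II. Preliminaries

*1) Channel Model:* The channel adds noise $Z\sim\mathcal N(0,NI_d)$ to an input in $\mathbb R^d$. Its transition density is $W$. There is a cost function $w$ and a cost level $w_0$.

- **Model G:** $d=1$, $w(x)=x^2$, $w_0=P$, and $U\sim\mathcal N(0,P)$.
- **Model S:** $d\ge3$, $w(x)=\big||x|^2-1\big|$, $w_0=0$, and $U$ is uniform on the unit sphere.

Let $Y=U+Z$. In both models the capacity is $C=I(U;Y)$. Put $\rho=\min(1,\sqrt N)$. In Model S,
$$C=(d-1)\log(1/\rho)+O(1).\tag{1}$$
Indeed, $C\le1/2$ if $N\ge1$. If $N<1$, the density of $Y$ is $O(1/\rho)$ and $\mathbb E(|Y|-1)^2\le d\rho^2$, so $h(Y)=\log\rho+O(1)$.

*2) Source Model:* The source $X$ is memoryless with law $P_Y$. The distortion is squared error and its level is $dN$. The Shannon lower bound is tight here, so the rate-distortion function equals $C$.

*3) Lattices and the Outer Rate:* Lattices have full rank. We write $V(\Lambda)$ for the covolume, $\Lambda^*$ for the dual, $\theta(A)=\sum_{x\in A}e^{-\pi|x|^2}$ and $\mathbf e(y)=e^{2\pi iy}$. Poisson summation gives
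$$\Big|\sum_{x\in\Lambda+b}e^{-\pi|x|^2}\mathbf e(\langle v,x\rangle)\Big|\le\frac{\theta(\Lambda^*-v)}{V(\Lambda)},\tag{2}$$
with equality for $b=v=0$. Hence, as in [13], $\theta(\Lambda)\ge1/V(\Lambda)$ and
$$\theta(\Lambda+b)\le\theta(\Lambda)\le2^{\dim\Lambda}\theta(2\Lambda).\tag{3}$$

The *outer rate* of $\Lambda\subset\mathbb R^{dn}$ is
$$R_o(\Lambda)=\tfrac1n\log\theta(\Lambda).$$
For a mod-$p$ lattice with a fixed period, this is the rate of the underlying linear code up to a bounded term. The covolume would be an unsuitable measure, since it can be made arbitrarily large by giving up one coordinate.

*4) Achievability:* An outer rate $R$ is achievable if, for every $\epsilon>0$ and all large $n$, some shifted lattice $\Lambda+b\subset\mathbb R^{dn}$ with $R_o(\Lambda)\le R+\epsilon$ contains a codebook with the following properties.

- For the channel, its rate is at least $C-\epsilon$, its average error probability is at most $\epsilon$, and each codeword has cost at most $n(w_0+\epsilon)$.
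- For the source, its rate is at most $C+\epsilon$, and the squared error exceeds $n(dN+\epsilon)$ with probability at most $\epsilon$.

The infima of the achievable outer rates are denoted by $R_c$ and $R_s$. We put no condition on the inner lattice, the shaping or the decoder.

*5) The Random Ensemble:* We use [1] with a trivial state. It is written for $d=1$; for $d>1$ we group $d$ coordinates into a symbol. Let $\hat U$ take values in $\gamma(\mathbb Z_p-\frac{p-1}2)^d$, and let $\hat Y$ be the channel output or the source symbol. The random nested mod-$p$ codes of [1] achieve the rate $I(\hat U;\hat Y)$ with an outer code of rate arbitrarily close to $d\log p-H(\hat U|\hat Y)$. Thus $-\frac1n\log V(\Lambda)$ is arbitrarily close to
$$\delta=I(\hat U;\hat Y)-H(\hat U)-d\log\gamma .$$
A nonzero vector lies in a random linear code of dimension $k$ with probability at most $p^{k-dn}$. By Markov's inequality and (2), these codes satisfy, up to arbitrarily small terms,
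$$\delta\le R_o\le\max\{d\log\theta(\gamma p\mathbb Z),\ \delta+d\log\theta(\mathbb Z/\gamma)\}.\tag{4}$$

*6) Notation:* Logarithms are natural. For $x=(x_1,\dots,x_n)\in(\mathbb R^d)^n$ and $t\in\mathbb R^n$, put $q(x)=(|x_i|^2)_i$ and $tx=(t_ix_i)_i$. Unless stated otherwise, $K$ and the constants in $O(\cdot)$ depend only on $d$. We write $A\lesssim B$ for $A\le K^nB$. The quadratic Wasserstein distance is $W_2$, and $G_t\sim\mathcal N(0,tI_n)$. Talagrand's inequality [14] states that $W_2(A,G_t)^2\le2tD(P_A\|P_{G_t})$.

## III. Channel Coding

**Theorem III.1.**

*(a) In Model G with $P\ge N$,*
$$R_c=\max\Big\{0,\ -\tfrac12\log\frac{2\pi e\,PN}{P+N}\Big\},$$
*and the ensemble of [1] attains this value.*

*(b) In Model S, for all $d\ge3$ and $N>0$,*
$$R_c\le\frac d{d-2}\,C+O(1).$$
*The outer rate of the ensemble of [1] tends to infinity as its rate tends to $C$ and its cost to $0$.*

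*(c) In Model S, for all $d\ge10$ and $N>0$,*
$$R_c\ge\frac d{d-2}\,C-O(\log(2+C)).$$

By rescaling $P$ and $N$, part (a) applies to the density measured at any fixed scale. The codewords in part (b) have all their symbols exactly on the sphere. When $N\ge1/d$, $C$ is also the capacity under the peak constraint $|x|\le1$ [15, Thm. 2], so that capacity is achieved with bounded outer rate.

### A. Average Power Constraint

We use the fact that good codes have nearly Gaussian outputs [16], together with a Wasserstein continuity argument in the spirit of [17]. In this subsection constants may depend on $a$, $P$ and $N$.

**Lemma III.1.** *Let $\hat U\in\Lambda+b\subset\mathbb R^n$ be independent of $Z^n$. Suppose that $W_2(\hat U+Z^n,G_{P+N})\le\eta\sqrt n$ with $\eta\le1$. For $a\in(\frac12,1)$ and $t=(1-a)^2P+a^2N$,*
$$R_o(\Lambda)\ge-\tfrac12\log(2\pi et)-O(\eta).$$

*Proof.* Let $s=a^2(P+N)$, so that $s>t$. Put $A=a(\hat U+Z^n)$ and $B=A-\hat U$. The vector $B$ has the law of $-(1-a)(\hat U+Z^n)+G_{(2a-1)N}$, with independent summands. Hence $W_2(A,G_s)$ and $W_2(B,G_t)$ are at most $\eta\sqrt n$. Also $A-b\equiv B\pmod\Lambda$.

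Let $f_t$ be the periodized density of $G_t$. The entropy of $G_t\bmod\Lambda$ is
$$g(t)=-\mathbb E\log f_t(G_t)\le\tfrac n2\log(2\pi et).$$
By (3), $\omega=\log(f_t(0)/f_t)$ is nonnegative. Since $\log f_t(x)+|x|^2/2t$ is convex,
$$0\le\omega(x-t\nabla\omega(x))\le\omega(x)-\tfrac t2|\nabla\omega(x)|^2,$$
which is a case of Hamilton's gradient estimate [18]. Thus $\sqrt\omega$ is $(2t)^{-1/2}$-Lipschitz. As $\omega(0)=0$, we get $\mathbb E\omega(G_t)\le n/2$. As $\omega(A-b)=\omega(B)$, we get
$$\sqrt{\mathbb E\omega(G_s-b)}\le\sqrt{\mathbb E\omega(G_t)}+\eta\sqrt{2n/t}.$$
Gibbs' inequality now gives $g(s)\le-\mathbb E\log f_t(G_s-b)\le g(t)+O(\eta n)$.

The function $g$ is nondecreasing. Its increment
$$g(\tau+s-t)-g(\tau)=I\big(G_{s-t};(G_{s-t}+G_\tau)\bmod\Lambda\big)$$
is nonincreasing in $\tau$ by data processing. Adding a bounded number of increments gives $g(1/2\pi)\le g(t)+O(\eta n)$. Finally, $f_{1/2\pi}\le\theta(\Lambda)$ implies $\log\theta(\Lambda)\ge-g(1/2\pi)$. ∎

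Let $\hat U$ be a uniformly chosen codeword. By Fano's inequality and the power constraint, the divergence of $\hat U+Z^n$ from $G_{P+N}$ is $O(\epsilon n+1)$. Talagrand's inequality lets us apply the lemma with $\eta\to0$. Since $P/(P+N)\ge\frac12$, we may then let $a\downarrow P/(P+N)$, so that $t\to PN/(P+N)$. Together with $R_o\ge0$, this is the lower bound in (a).

For the upper bound, round $U$ to the grid, and let $p\to\infty$ and then $\gamma\to0$. The cost tends to $P$, the mutual information to $C$, and $H(\hat U)+\log\gamma$ to $h(U)$. Hence $\delta\to-h(U|Y)$, and (4) completes part (a).

### B. Constant Envelope: Achievability

*1) The Random Ensemble:* The function $x\mapsto D(W(\cdot|x)\|P_Y)$ is continuous, grows at most quadratically, and equals $C$ on the sphere. So if $\mathbb Ew(\hat U)\to0$, then
$$I(\hat U;\hat U+Z)=C-D(P_{\hat U+Z}\|P_Y)+o(1).$$
If the left side tends to $C$, then $\hat U+Z\to Y$ in law. Dividing characteristic functions gives $\hat U\to U$ in law, which forces $\gamma\to0$.

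Let $\tilde U$ be uniform on the cube of side $\gamma$ centered at $\hat U$. Then $\mathbb Ew(\tilde U)\to0$, and for every $\lambda>0$,
$$H(\hat U)+d\log\gamma=h(\tilde U)\le\lambda\,\mathbb Ew(\tilde U)+\log\int e^{-\lambda w(x)}dx .$$
The integral tends to $0$ as $\lambda\to\infty$. Hence $\delta\to\infty$, and (4) gives the second claim of (b).

*2) The Lattices:* There are totally real number fields $F$ of arbitrarily large degree $n$ whose discriminants satisfy $\Delta\le K^n$ [19]. The real embeddings make the ring of integers $\mathcal O$ a lattice in $\mathbb R^n$ of covolume $\sqrt\Delta$. Its dual $\mathcal O^*$ is a fractional ideal.

A *line lattice* is a set $t\mathfrak a$, where $t\in(0,\infty)^n$ and $\mathfrak a$ is a fractional ideal. The dual of a line lattice is again a line lattice.

**Lemma III.2.** *If $L$ is a line lattice of covolume $h$, then $\theta(L)-1\lesssim h^{-j}$ for $1\le j\le d$, and*
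$$|\theta(L)^d-1-h^{-d}|\lesssim\min(1,h^{-d}).\tag{5}$$

*Proof.* Define $r$ by $r^n=h/\sqrt\Delta$. Taking field norms shows that $\prod|x_i|\ge r^n$ for all nonzero $x\in L$. So a half-open cube of side $r$ contains at most one point of $L$.

If $r\le1$, this gives $\theta(L)\lesssim r^{-n}\le r^{-jn}$. If $r>1$, the bound $e^{-\pi y^2}\le K|y|^{-j}e^{-y^2}$ gives
$$\theta(L)-1\lesssim r^{-jn}\sum_{x\in L}e^{-|x|^2}\lesssim r^{-jn}.$$
This proves the first claim. Its case $j=d$ gives (5) when $h\ge1$. When $h<1$, use $\theta(L)=\theta(L^*)/h$ and apply it to $L^*$. ∎

For $a,b\in\mathcal O^d\subset(\mathbb R^d)^n$, let $a\cdot b\in\mathcal O$ be the standard bilinear form. Define
$$\Phi(\alpha,\beta)=\sum_{a\cdot b=0}\exp\big(-\pi\langle\alpha,q(a)\rangle-\pi\langle\beta,q(b)\rangle\big).$$

**Lemma III.3.** *Let $0<\beta_i\le\alpha_i\le1$, $A=\prod\alpha_i^{-1/2}$ and $B=\prod\beta_i^{-1/2}$. There is a number $c_F$, depending only on $F$ and $d$, such that*
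$$|\Phi(\alpha,\beta)-c_F(AB)^{d-1}|\lesssim B^d+A^{3/2}B^{d-1}.$$

*Proof.* See the Appendix. ∎

**Lemma III.4.** *For an infinite sequence of $n$ there are lattices $\Lambda_n\subset\mathbb R^{dn}$ and finite sets $\mathcal V_n\subset\Lambda_n$, all of whose symbols are unit vectors, such that*
$$R_o(\Lambda_n)\le\frac{d(d-1)}{d-2}\log\frac1\rho+O(1).$$
*Moreover, if $\hat U$ is uniform on $\mathcal V_n$, the total variation distance between $P_{\hat U+Z^n}$ and $P_Y^n$ tends to zero.*

*Proof.* Let $\kappa\ge2$ be a constant to be chosen; the constants in $\lesssim$ will not depend on it. Put
$$M=\lceil\kappa\rho^{-(d-1)/(d-2)}\rceil,\qquad s=\rho M.$$
Then $M\ge s\ge\kappa$ and $s^{d-1}\ge\kappa M$.

Partition $\mathcal O^d$ into classes according to $x\bmod2$ and $q(x)$. For a class $\mathcal V$ on which $q=m$, let $\mu$ be uniform on $\mathcal V$. Let $\sigma$ be uniform on the product of spheres $\{q=m\}$. With $k(x,x')=e^{-\pi|x-x'|^2/4s^2}$, define
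$$\mathcal E(\mathcal V)=\iint k\,d(\mu-\sigma)\,d(\mu-\sigma)\ge0.$$
By rotational symmetry,
$$\mathcal E(\mathcal V)=|\mathcal V|^{-2}\sum_{x,x'\in\mathcal V}k(x,x')-\mathbb E\,e^{-\pi\langle\tau,m\rangle/s^2}.$$
Here the $\tau_i$ are independent copies of $|U-U'|^2/4$, where $U'$ is an independent copy of $U$. Their law is $\mathrm{Beta}(\frac{d-1}2,\frac{d-1}2)$.

The pairs in a common class are exactly the pairs $(b+a,b-a)$ with $a,b\in\mathcal O^d$ and $a\cdot b=0$. For such a pair, $m=q(a)+q(b)$. Set $\beta=M^{-2}$, $\alpha=\beta+s^{-2}$ and $\lambda_i=\tau_i\alpha+(1-\tau_i)\beta$. Then
$$\sum_{\mathcal V}e^{-\pi\beta\sum m_i}|\mathcal V|^2\mathcal E(\mathcal V)=\Phi(\alpha\mathbf 1,\beta\mathbf 1)-\mathbb E\,\Phi(\lambda,\lambda).\tag{6}$$

Apply Lemma III.3 to both terms. The main terms cancel exactly, by the beta integral
$$\mathbb E\lambda_1^{-(d-1)}=(\alpha\beta)^{-(d-1)/2}.$$
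The density of $\tau_1$ at $y$ is at most $Ky^{(d-3)/2}$, so $\mathbb E\lambda_1^{-(2d+1)/4}\le Ks^{d-1}M^{3/2}$. Therefore (6) is
$$\lesssim M^{dn}+(s^{3/2}M^{d-1})^n+(s^{d-1}M^{3/2})^n\lesssim\kappa^{-n/2}(sM)^{(d-1)n}.$$

Call a class *balanced* if $M^2\le m_i\le(d+8)M^2$ for all $i$. By Blichfeldt's principle, $[-M,M]^{dn}$ contains $\gtrsim M^{dn}$ points of $\mathcal O^d$. Translating them by $(2M,0,\dots,0)\in\mathcal O^d$ puts them all in balanced classes. There are $\lesssim M^{2n}$ balanced classes, since a half-open unit cube contains at most one point of $\mathcal O$. By Cauchy–Schwarz, the sum of $|\mathcal V|^2$ over these classes is $\gtrsim M^{(2d-2)n}$. Hence some balanced class satisfies
$$\mathcal E(\mathcal V)\lesssim\kappa^{-n/2}(s/M)^{(d-1)n}.$$

Fix this class, and let $\varphi$ be the Gaussian density with variance $s^2/\pi$ per coordinate. Then
$$\|(\mu-\sigma)*\varphi\|_2^2=(2s)^{-dn}\mathcal E(\mathcal V).$$
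Under both $\mu*\varphi$ and $\sigma*\varphi$, the set
$$\mathcal T=\Big\{y:\sum_i(|y_i|-\sqrt{m_i})^2\le dns^2\Big\}$$
has probability tending to one. Its volume is at most
$$e^{dn}\prod_i\int_{\mathbb R^d}e^{-(|y|-\sqrt{m_i})^2/s^2}dy\lesssim(sM^{d-1})^n.$$
By Cauchy–Schwarz, $\int_{\mathcal T}|(\mu-\sigma)*\varphi|\lesssim\kappa^{-n/4}$. We fix $\kappa=\kappa(d)$ so large that this tends to zero.

Now divide the $i$th symbol by $\sqrt{m_i}$. The measure $\sigma$ becomes $P_U^n$, and the noise variances become $s^2/(\pi m_i)\le N$. Adding independent noise to reach $N$ does not increase the total variation distance. The image $\mathcal V_n$ of $\mathcal V$ lies in $\Lambda_n=(m^{-1/2}\mathcal O)^d$, and Lemma III.2 gives $\theta(\Lambda_n)\lesssim M^{dn}$. ∎

*3) The Achievable Rate:* Fix $N$, and let $P_n$ be the density of $\hat Y=\hat U+Z^n$ in Lemma III.4. The information density is
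$$\imath(\hat U,\hat Y)=\sum_i\log\frac{W(\hat Y_i|\hat U_i)}{P_Y(\hat Y_i)}-\log\frac{P_n(\hat Y)}{P_Y^n(\hat Y)}.$$
By symmetry, the terms of the sum are i.i.d. with mean $C$. The last term tends to zero in probability. Thus
$$\imath(\hat U,\hat Y)/n\to C\quad\text{in probability}.\tag{7}$$
The negative part of $\imath$ has mean at most one, so $I(\hat U;\hat Y)\ge n(C-o(1))$.

Fix a large $n$ and apply the channel coding theorem with input alphabet $\mathcal V_n$. The resulting codes lie in Cartesian powers of $\Lambda_n$, which have the same outer rate as $\Lambda_n$. Other block lengths are reached by padding with a fixed unit vector of $\mathbb Z^d$. With (1), this proves (b).

### C. Constant Envelope: Converse

Let $d\ge10$ and define
$$T=\rho^{-2(d-1)/(d-2)},\qquad\Omega=[-T/2,T/2]^n,$$
$$\psi(t)=t^{1-d/2}\min(t,1/\rho)^{d-1}=\min\{t^{d/2},(T/t)^{(d-2)/2}\}.$$
Note that $\psi\ge1$ on $[1,T]$. For a shifted lattice $\Lambda+b$, put
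$$S(\alpha)=\theta(\Lambda)^{-1}\sum_{x\in\Lambda+b}e^{-\pi|x|^2}\mathbf e(\langle\alpha,q(x)\rangle).$$
By (3), $|S|\le1$. We need two lemmas. The first is a version of the inequality of [10] for an arbitrary lattice.

**Lemma III.5.** *If $t_i=\max(1,|\alpha_i-\alpha_i'|)$, then*
$$|S(\alpha)S(\alpha')|\lesssim\frac{\theta(t\Lambda)}{\theta(\Lambda)}\prod_it_i^{d/2}.$$

**Lemma III.6.** *Let $A\subset\Omega$ be measurable. Suppose that $\prod_i\psi(\max(1,|\alpha_i-\alpha'_i|))\le E$ for all $\alpha,\alpha'\in A$. Then*
$$\operatorname{vol}A\le(2+\log T)^{O(n)}E^{0.48}.$$

*Proof.* Both lemmas are proved in the Appendix. ∎

For $t\in[1,T]^n$, a *$t$-cell* is a product of half-open cubes, the $i$th taken from the grid $t_i^{-1}\mathbb Z^d$.

**Lemma III.7.** *Let $\mathcal C\subset\Lambda+b$, and suppose that $\sum_iw(u_i)\le n/T$ for all $u\in\mathcal C$. Suppose also that, for every $t\in[1,T]^n$, the number $\nu(t)$ of $t$-cells meeting $\mathcal C$ satisfies*
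$$\nu(t)\gtrsim\prod_i\min(t_i,1/\rho)^{d-1}.\tag{8}$$
*Then $R_o(\Lambda)\ge\frac d{d-2}C-O(\log(2+C))$.*

*Proof.* Let $J=\int_\Omega|S|$. We bound $\theta(t\Lambda)$ in terms of $J$, and then use that bound to control $J$ itself.

Convolving $e^{-|y|}$ with a Fejér kernel gives a function $f\ge e^{-|y|}/K$ whose Fourier transform is bounded and supported in $[-\frac12,\frac12]$. Put
$$G(x)=e^{-\pi|x|^2}\prod_if\big(t_i(|x_i|^2-1)\big).$$
By Fourier inversion,
$$\sum_{x\in\Lambda+b}G(x)\lesssim\theta(\Lambda)\,J\prod_it_i^{-1}.$$

For $u\in\mathcal C$ and $x=u+y$, we have $|u|^2\le2n$ and
$$t_i\big||x_i|^2-1\big|\le Tw(u_i)+|u_i|^2+2t_i^2|y_i|^2.$$
Also $|x|^2\le4n+2|ty|^2$. Hence $G(x)\gtrsim e^{-3\pi|t(x-u)|^2}$ for every $u\in\mathcal C$.

Choose one $u$ in each occupied cell. Over these points, $\sum_ue^{-\pi|t(x-u)|^2}\lesssim1$, and so
$$G(x)\gtrsim\sum_ue^{-4\pi|t(x-u)|^2}.$$
Summing over $x$ gives $\sum_xG(x)\gtrsim\nu(t)\theta(2t\Lambda)$. By (3) and (8),
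$$\frac{\theta(t\Lambda)}{\theta(\Lambda)}\lesssim J\prod_it_i^{-1}\min(t_i,1/\rho)^{1-d}.\tag{9}$$

Substituting (9) in Lemma III.5 gives $|S(\alpha)S(\alpha')|\lesssim J/\prod\psi(t_i)$ for $\alpha,\alpha'\in\Omega$. So Lemma III.6 applies to $\{\alpha\in\Omega:|S(\alpha)|>\lambda\}$ with $E=K^nJ\lambda^{-2}$. Integrating over $\lambda$,
$$J\le(2+\log T)^{O(n)}J^{0.48}\int_0^1\lambda^{-0.96}d\lambda .$$
Since $J$ is finite, $J\le(2+\log T)^{O(n)}$.

Finally, take $t=(T,\dots,T)$ in (9) and use $\theta(t\Lambda)\ge1$. This gives
$$\theta(\Lambda)\gtrsim J^{-1}(T\rho^{1-d})^n=J^{-1}\rho^{-nd(d-1)/(d-2)}.$$
The lemma follows from (1). ∎

It remains to verify (8) for a channel code with $\epsilon\le\min(\frac12,\frac1T)$. Its probability of correct decoding is at least $\frac12$, so
$$\tfrac12e^{n(C-\epsilon)}\le\sum_{\text{cells}}\int\max_{u\in\mathcal C\cap\text{cell}}W^n(y|u)\,dy,$$
where the sum is over the occupied $t$-cells. Since $\sum w(u_i)\le\rho n$, the term of a cell $\prod Q_i$ is at most
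$$e^n\prod_i\int\sup_{v\in Q_i}e^{-w(v)/\rho}W(y|v)\,dy .$$

Cover $Q_i$ by a grid of cubes of side $\rho$. For each small cube, $\int\sup_vW(y|v)\,dy\le2^d$. For $j\ge1$, at most $Kj\max(1,1/(t_i\rho))^{d-1}$ small cubes are within $j\rho$ of the sphere. Moreover, $w(v)$ is at least the distance from $v$ to the sphere. Summing over $j$ bounds the $i$th integral by $K\max(1,1/(t_i\rho))^{d-1}$. With (1), we obtain
$$\rho^{-(d-1)n}\lesssim\nu(t)\prod_i\max(1,1/(t_i\rho))^{d-1}.$$
This is (8), and Lemma III.7 proves (c).

## IV. Source Coding

**Theorem IV.1.** *The value in Theorem III.1(a) and the bounds in (b) and (c) hold for $R_s$, under the same conditions on $P$, $N$ and $d$. The ensemble of [1] attains the value in (a). In Model S its outer rate tends to infinity as its rate and distortion tend to $C$ and $dN$.*

In this section the model is fixed, and $o(1)$ refers to $\epsilon\to0$ and $n\to\infty$.

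Take a code as in Section II. It contains a codeword whose squared norm is at most a constant times $n$. Use that codeword whenever the distortion level is exceeded, and call the resulting reconstruction $\hat U$. The source has finite fourth moments, so $\mathbb E|X^n-\hat U|^2\le n(dN+o(1))$. Also $h(X^n|\hat U)\ge n(h(Z)-\epsilon)$. Therefore
$$D(P_{\hat U,X^n}\|P_{\hat U,\hat U+Z^n})=\tfrac{dn}2\log(2\pi N)+\frac{\mathbb E|X^n-\hat U|^2}{2N}-h(X^n|\hat U)=o(n),\tag{10}$$
where $Z^n$ is independent of $\hat U$.

### A. Gaussian Source

Apply Talagrand's inequality conditionally on $\hat U$. By (10), $W_2(\hat U+Z^n,X^n)=o(\sqrt n)$. Lemma III.1 then gives the lower bound as before. The upper bound again follows from (4) by rounding $U$ to the grid.

### B. Spherical Source

*1) Converse:* Let $j$ be a uniform time index. Given $\hat U$, the second measure in (10) is a product measure. Hence
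$$D(P_{\hat U_j,X_j}\|P_{\hat U_j,\hat U_j+Z})\to0.$$
It follows that $X_j-\hat U_j\to Z$ and $\hat U_j+Z\to Y$ in law, and so $\hat U_j\to U$ in law.

The distortion bound now makes $|X_j-\hat U_j|^2$ uniformly integrable, and hence $|\hat U_j|^2$ as well. Therefore $\mathbb Ew(\hat U_j)\to0$. The same reasoning applies to single-letter test channels approaching the rate-distortion function, so the argument of Section III-B.1 proves the claim about the ensemble.

For the lower bound we may assume $N<1$, since otherwise it is trivial. Let $\mathcal C$ be the set of codewords with $\sum w(u_i)\le n/T$. Write the source as $U^n$ plus Gaussian noise. By Markov's inequality and the triangle inequality, for small $\epsilon$ and large $n$ the event
$$\hat U\in\mathcal C,\qquad|U^n-\hat U|^2\le8d\rho^2n$$
has probability at least $\frac12$.

A ball of radius $r$ has $P_U$-measure at most $Kr^{d-1}$. So the probability that $U^n$ is within $\rho\sqrt{8dn}$ of a given $t$-cell $\prod Q_i$ is at most
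$$e^{8dn}\prod_i\mathbb E\,e^{-\operatorname{dist}(U,Q_i)^2/\rho^2}\lesssim\prod_i\max(1/t_i,\rho)^{d-1}.$$
A union bound over the occupied cells gives (8), and Lemma III.7 applies.

*2) The Achievable Rate:* Take the conditional law of $\hat U$ given $\hat Y$ from Lemma III.4, and use it as a test channel with input $X^n$. The resulting joint law is within $o(1)$ of that of $(\hat U,\hat Y)$ in total variation, so (7) still holds. Since $\imath\le\log|\mathcal V_n|\le n(\pi+R_o(\Lambda_n))$,
$$I(X^n;\hat U)\le\mathbb E\,\imath(\hat U,X^n)\le n(C+o(1)).$$

Likewise, $|X^n-\hat U|^2/n\to dN$ in probability. It also converges in mean, being dominated by $2|X^n|^2/n+2$. Fix a large $n$ and apply the rate-distortion theorem with reconstruction alphabet $\mathcal V_n$, padding as before. This completes the proof.

## V. Conclusion

The outer lattice of [1] is as sparse as possible in the Gaussian model when $P\ge N$. In the spherical model its outer rate is unbounded, while at most $\frac d{d-2}C+O(1)$ is needed. For $d\ge10$ the factor $\frac d{d-2}$ cannot be improved. The construction is an existence result with large constants. We have not settled the Gaussian model for $P<N$, the converse for $3\le d\le9$, or the circle $d=2$.

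## VI. Appendix

### A. Proof of Lemma III.3

We use the classical unfolding of an Eisenstein series and keep track of the dependence on the degree. For $\xi\in\mathbb R^n$, let
$$\Gamma_\xi=\big\{(\alpha^{1/2}a,\ \beta^{-1/2}(\xi a-v)):a\in\mathcal O,\ v\in\mathcal O^*\big\}\subset\mathbb R^{2n}.$$
Its covolume is $B/A\ge1$. The average of $\mathbf e(\langle\xi,a\cdot b\rangle)$ over $\xi\in\mathbb R^n/\mathcal O^*$ is the indicator of $a\cdot b=0$. Poisson summation in $b$ therefore gives
$$\Phi(\alpha,\beta)=(B/\sqrt\Delta)^d\ \mathbb E_\xi\,\theta(\Gamma_\xi)^d.\tag{11}$$

Expand $\theta(\Gamma_\xi)^d$ as a sum over $d$-tuples of pairs $(a,v)\in F^2$. The pairs on an $F$-line $\ell$ give a sublattice $L_\ell$, isometric to a line lattice, of covolume $h_\ell$. The projection of $\Gamma_\xi$ orthogonal to $L_\ell$ is also isometric to a line lattice.

*Tuples spanning $F^2$.* By Minkowski's theorem, $\Gamma_\xi$ has a nonzero vector with all coordinates at most $(B/A)^{1/2n}$ in absolute value. The line $\ell$ through it has $h_\ell\lesssim(B/A)^{1/2}$. Put $H=\max(1,1/h_\ell)$. The projected lattice $L'$ has covolume $B/(Ah_\ell)\gtrsim H$. By (3) and Lemma III.2,
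$$\theta(\Gamma_\xi)\le\theta(L_\ell)\theta(L')\lesssim H,\qquad\theta(\Gamma_\xi\setminus L_\ell)\le\theta(L_\ell)(\theta(L')-1)\lesssim H^{1-d}.$$
A spanning tuple has an entry outside $L_\ell$. So these tuples contribute $\lesssim H^{d-1}H^{1-d}=1$, uniformly in $\xi$.

*The other tuples.* These contribute $1+\sum_\ell(\theta(L_\ell)^d-1)$. The line $a=0$ has covolume $B/\sqrt\Delta\gtrsim1$ and contributes $\lesssim1$. Each remaining line is $v=za$ for some $z\in F$. With $\mathfrak b_z=\{a\in\mathcal O:za\in\mathcal O^*\}$, its covolume is
$$h_z(\xi)=\sqrt\Delta\;\mathrm N\mathfrak b_z\prod_i\big(\alpha_i+(\xi_i-z_i)^2/\beta_i\big)^{1/2},$$
where $\mathrm N$ is the ideal norm. For $j>2$, unfolding gives
$$\mathbb E_\xi\sum_{z\in F}h_z^{-j}=\sqrt\Delta\sum_{z\in F/\mathcal O^*}\int_{\mathbb R^n}h_z(\xi)^{-j}d\xi=c_j\frac{A^{j-1}}B,$$
where
$$c_j=\Delta^{(1-j)/2}\Big(\int_{\mathbb R}(1+y^2)^{-j/2}dy\Big)^n\sum_{z\in F/\mathcal O^*}(\mathrm N\mathfrak b_z)^{-j}.$$

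An ideal $\mathfrak b$ equals $\mathfrak b_z$ for at most $\mathrm N\mathfrak b$ classes $z$, because then $z\in\mathfrak b^{-1}\mathcal O^*$. The last sum is therefore at most $\zeta_F(j-1)\le\zeta(j-1)^n$. In particular, $c_{5/2}\lesssim1$.

By (5), replacing $\theta(L_\ell)^d-1$ with $h_z^{-d}$ makes an error $\lesssim h_z^{-5/2}$. Hence
$$\big|\mathbb E_\xi\theta(\Gamma_\xi)^d-c_dA^{d-1}/B\big|\lesssim1+A^{3/2}/B .$$
Now (11) gives the lemma with $c_F=\Delta^{-d/2}c_d$. ∎

### B. Proof of Lemma III.5

In the double sum for $\theta(\Lambda)^2S(\alpha)S(\alpha')$, substitute $x=z+y$ and $x'=z-y$. Split the sum into $2^{dn}$ parts according to the class of $y$ in $\frac12\Lambda/\Lambda$. In each part, $y$ and $z$ run independently over cosets of $\Lambda$.

With $\beta=2(\alpha-\alpha')$, the phase is $\langle\alpha+\alpha',q(y)+q(z)\rangle+\langle\beta y,z\rangle$. By Cauchy–Schwarz and (3), each part $\Sigma$ satisfies
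$$|\Sigma|^2\le\theta(\Lambda)\sum_ze^{-\pi|z|^2}\Big|\sum_yc_y\,e^{-2\pi|y|^2}\mathbf e(\langle\beta y,z\rangle)\Big|^2,\qquad|c_y|=1 .$$

Expand the square, write $k=y-y'\in\Lambda$, and apply (2) to the sum over $z$. Since
$$\sum_ye^{-2\pi|y|^2-2\pi|y-k|^2}=e^{-\pi|k|^2}\sum_ye^{-4\pi|y-k/2|^2}\le e^{-\pi|k|^2}\theta(\Lambda),$$
we obtain
$$|\Sigma|^2\le\frac{\theta(\Lambda)^2}{V(\Lambda)}\sum_{k\in\Lambda}\sum_{v\in\Lambda^*}e^{-\pi(|k|^2+|\beta k-v|^2)}.$$

Let $\tau_i=\sqrt{1+\beta_i^2}$. Then
$$|k|^2+|\beta k-v|^2=|\tau k-\beta\tau^{-1}v|^2+|\tau^{-1}v|^2.$$
By (3) and (2), the double sum is at most
$$\theta(\tau\Lambda)\,\theta(\tau^{-1}\Lambda^*)=V(\Lambda)\,\theta(\tau\Lambda)^2\prod_i\tau_i^d.$$
The lemma follows because $t_i\le\tau_i\le\sqrt5\,t_i$. ∎

### C. Proof of Lemma III.6

We may assume that $A$ is nonempty, so that $E\ge1$. For $r\in[1/\rho,T]^n$, call a set *$r$-separated* if any two of its points differ by more than $r_i$ in some coordinate $i$.

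Let $B_0$ be a maximal $(1/\rho,\dots,1/\rho)$-separated subset of $A$. The cubes $\alpha+[-1/\rho,1/\rho]^n$ with $\alpha\in B_0$ cover $A$. Since $\psi(t)=t^{d/2}$ for $t\le1/\rho$, the volume of $A$ in each cube is at most
$$E^{2/d}\Big(\int_{-1/\rho}^{1/\rho}\frac{dy}{\max(1,|y|)}\Big)^n\le E^{2/d}(2+2\log T)^n.\tag{12}$$

To bound $|B_0|$, we repeatedly pass to subsets that are better separated. Let $B\subset A$ be nonempty and $r$-separated, and put $r_i'=r_i^{0.9}T^{0.1}$. Partition $\mathbb R^n$ into half-open boxes with sides $r'_i$, and color the boxes with $2^n$ colors by the parities of their indices. In each box meeting $B$, choose a base point in $B$.

For $\alpha\in B$ with base point $\alpha^0$, let $I(\alpha)=\{i:|\alpha_i-\alpha_i^0|>r_i/2\}$. Let $B'$ consist of the points having the most frequent pair of a color and a set $I$. Then $|B'|\ge4^{-n}|B|$.

Define $r''_i=r_i$ for $i\in I$ and $r''_i=r'_i$ otherwise. The set $B'$ is $r''$-separated, for two reasons. Points in different boxes of one color differ by more than $r'_i$ in some coordinate. Points in the same box differ by at most $r_i$ for each $i\notin I$, so their separating coordinate lies in $I$.

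For $\alpha\in B'$ and $i\in I$, the number $t_i=\max(1,|\alpha_i-\alpha^0_i|)$ lies in $[1/(2\rho),r'_i]$. Since $\rho^{-d/2}=(\rho T)^{(d-2)/2}$,
$$\psi(t_i)\ge2^{-d/2}(T/r_i')^{(d-2)/2}=2^{-d/2}(T/r_i)^{0.45(d-2)}.$$
The hypothesis, applied to $\alpha$ and $\alpha^0$, now gives
$$\sum_{i\in I}\log(T/r_i)\le a^*:=\frac{\log E+dn}{0.45(d-2)}.$$
Writing $a(r)=\sum_i\log(T/r_i)$, we conclude that $a(r'')\le0.9\,a(r)+0.1\,a^*$.

Initially $a(r)\le n\log T$. After $k=O(\log(2+\log T))$ steps, we have $a(r)\le a^*+n$. An $r$-separated subset of $\Omega$ has at most $2^ne^{a(r)}$ points. Hence
$$|B_0|\le4^{kn}2^ne^{a^*+n}\le(2+\log T)^{O(n)}E^{1/(0.45(d-2))}.$$
Multiplying by (12) proves the lemma, because $\frac2d+\frac1{0.45(d-2)}<0.48$ for $d\ge10$. ∎
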